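# A Tight Lower Bound for Coordinatewise Primal-Dual Energy Minimization in Nearly Square Random Open Shops

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bampis et al. [SEA 2013] gave a primal-dual algorithm for the speed-scaling preemptive open shop with $n$ jobs and $m$ processors. In their experiments it made a linear number of modifications of the dual variables, except when $n=m$. We analyze it in exact arithmetic, for i.i.d. bounded works of positive variance and $|n-m|=o(n)$. Our lower bound covers every method that starts from the same point and moves one dual variable at a time without overshooting, in any order. For power exponent $\alpha$ and accuracy $n^{-a}$, with $a\ge2$ fixed, with high probability all such methods need $(2a-3-o(1))n^2\ln n$ modifications if $n=m$, and $(2/\alpha-o(1))n^2/k$ if $n=m+k>m$. The algorithm attains both bounds, including the constants. We also find the sharp threshold, of order $\sqrt{n\ln n}$, that $|n-m|$ must exceed for it to terminate. Finally, one simultaneous translation of dual variables per iteration reduces the count to $O(n\ln n)$.

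## 1 Introduction

A *primal-dual* algorithm for a convex program adjusts Lagrangian multipliers until the Karush-Kuhn-Tucker (KKT) conditions hold [5]. Bampis, Chau, Letsios, Lucarelli and Milis [2] used this idea in the *speed-scaling* model, where speed $s$ costs power $s^\alpha$ for a constant $\alpha>1$. Their problem, $O|pmtn,d|E$, has $n$ jobs and $m$ processors, and job $j$ requires work $w_{ij}\ge0$ on processor $i$. Preemption is allowed, but no job or processor takes part in two operations at once. All work must be finished by time $d$ with minimum energy.

The algorithm of [2] keeps one multiplier per processor and one per job, and repairs the two families alternately. Its speed was examined only experimentally, on random instances. The number of modifications appeared linear for $n\neq m$, rose slightly for $n=m\pm1$ and $n=m\pm2$, and exploded for $n=m$. We ask how many modifications are really needed near $n=m$, and whether a better choice of the next variable can reduce their number.

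**Related Work.** The problem can also be treated through convex cost flows [3]. The algorithm of [2] resembles Sinkhorn's matrix scaling algorithm, for which worst-case lower bounds were given by Kalantari and Khachiyan [9] and by He [8]. On random square matrices, however, Sinkhorn's algorithm needs only $O(\log(n/\varepsilon))$ iterations [8]. The scaled random matrices themselves are studied in [6]. For coordinate descent, Sun and Ye [13] prove a lower bound for the cyclic order on constructed instances. Our bound holds for all orders at once, on typical instances. We know of no earlier average-case analysis of the algorithm of [2].

The closest idea is due to Séjourné, Vialard and Peyré [12]. They trace the slowness of Sinkhorn's algorithm for unbalanced transport to a translation of the dual variables, and remove it by optimizing over translations. The same direction is slow here, and Section 5.2 adapts their remedy. Our comparison arguments use the standard monotonicity of network relaxation methods (see [4]). The effect of a single extra job parallels the effect of a single extra agent in random matching markets, found by Ashlagi, Kanoria and Leshno [1].

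**Our contribution.** Let the works be i.i.d. and bounded, with coefficient of variation $\kappa>0$, and let $k=|n-m|=o(n)$. In Section 3 we describe the optimal multipliers. In Section 4 we prove a lower bound for all methods that start where [2] starts and move one variable at a time without overshooting. Such a method may even know the optimum in advance. In Section 5 we prove matching upper bounds for the algorithm of [2]. For accuracy $n^{-a}$ with fixed $a\geq2$, the best order and the algorithm of [2] both need, with high probability, $1+o(1)$ times the following number of modifications.

| Shape | Modifications |
|---|---|
| $n=m-k$, $k\ge1$ fixed | $2\kappa(a-1)\,n^{3/2}\sqrt{\ln n}\,/k$ |
| $n=m$ | $(2a-3)\,n^2\ln n$ |
| $n=m+k$, $1\le k=o(n)$ | $2n^2/(\alpha k)$ |

So the linear behavior suggested in [2] for $n>m$ fails whenever $n-m=o(n)$, and no selection rule improves even the leading constant. For $k=o(\sqrt n)$ our bounds match at every accuracy $\varepsilon\le n^{-2}$. We also show that exact termination has a sharp threshold at $k=\kappa\sqrt{2n\ln n}$, and that a translation step bypasses the lower bound.

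## 2 Preliminaries

We fix $\alpha>1$ and a bounded non-negative distribution of works with positive variance. Its standard deviation divided by its mean is $\kappa$. This covers the generator of [2], whose rejection of empty rows and columns has exponentially small probability. We let $n\to\infty$ with $m=m(n)$ and $k=|n-m|=o(n)$. All statements hold *with high probability* (w.h.p.), that is, with probability tending to one. The letters $c,C$ denote positive constants that may change between occurrences. Error terms are uniform over processors, jobs, orders of modification and accuracies.

By scaling, we take $d=1$ and $\mathbb E w_{ij}=1/n$. Processors $i$ and jobs $j$ are the two *sides* of a set of *nodes*. For a node $v$, the index $z$ ranges over the opposite side. Let $L_v=\sum_z w_{vz}$ and $\mu_v=\mathbb EL_v\in\{1,m/n\}$. Let $S$ be the set of processors if $n\le m$ and the set of jobs if $n>m$, and let $S'$ be the other side.

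We write $y_i,y_j\ge 0$ for the multipliers $\beta_i,\gamma_j$ of [2] divided by $\alpha-1$. Put $\theta=1/\alpha$, $f(x)=x^{-\theta}$ and $x_{ij}=y_i+y_j$. The stationarity conditions give operation $ij$ the speed $x_{ij}^{\theta}$. Hence the *load* of $v$, its total processing time, is $A_v(y)=\sum_z w_{vz}f(y_v+y_z)$, with terms of zero work omitted. Clearly,
$$\sum_iA_i(y)=\sum_jA_j(y).\tag{1}$$
A point $y\ge0$ is *$\varepsilon$-accurate* if $A_v\le1+\varepsilon$ for all $v$, and $A_v\ge1-\varepsilon$ whenever $y_v>0$. The $0$-accurate points are the *KKT points*, and they yield optimal schedules [2].

Let $R_v(y)$ be the least $r\geq0$ with $\sum_zw_{vz}f(r+y_z)\le1$. The algorithm of [2] is the following.

**Algorithm 1**

1. Set $y_i=0$ for each processor and $y_j=L_j^\alpha$ for each job.
2. While $y$ is not $\varepsilon$-accurate:
   - set $y_i=R_i(y)$ for each processor $i$;
   - set $y_j=R_j(y)$ for each job $j$.

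A *modification* moves one variable $y_v$ to any value between $y_v$ and $R_v(y)$. It is a *full move* if the new value is $R_v(y)$. A *run* is any sequence of modifications starting from the point of Line 1.

The dual function is
$$D(y)=\sum_{ij}w_{ij}\frac{x_{ij}^{1-\theta}}{1-\theta}-\sum_vy_v .$$
It is concave, tends to $-\infty$ at infinity, and satisfies $\partial D/\partial y_v=A_v-1$. So it has maximizers on $y\ge0$, and these are exactly the KKT points. Let $y^*$ be one, and let $\sigma_v=1-A_v(y^*)$ be the *slack* of $v$. Then $y_v^*\le L_v^\alpha$, since $y_v^*>0$ implies $1\le L_vf(y_v^*)$.

The *lags* of a point $y$ are $u_i=y_i^*-y_i$ and $u_j=y_j-y_j^*$. Since $x_{ij}=x^*_{ij}-u_i+u_j$ and $\sigma_vy_v^*=0$, Taylor's theorem gives
$$A_v(y)-A_v(y^*)=\sum_{ij\ni v}c_{ij}(u_i-u_j),\tag{2}$$
$$G(y):=D(y^*)-D(y)=\frac12\sum_{ij}c'_{ij}(u_i-u_j)^2+\sum_v\sigma_vy_v.\tag{3}$$
Here $c_{ij}$ and $c'_{ij}$ have the form $\theta w_{ij}\zeta^{-\theta-1}$ with $\zeta$ between $x_{ij}$ and $x_{ij}^*$. The next statement extends Proposition 2 of [2] to arbitrary runs.

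**Proposition 1.** *The lag of $R_v(y)$ is a non-decreasing function of the opposite lags. In every run the lags are non-negative and non-increasing, $A_j\le1$ for all jobs, and $A_i\ge1$ for all processors with $y_i>0$.*

*Proof.* The function $R_v$ depends only on the opposite side and is non-increasing, which gives the first claim. The initial lags are non-negative, and they remain so because $R_v(y^*)=y_v^*$. The inequalities $y_i\le R_i(y)$ and $y_j\ge R_j(y)$ hold initially, and every modification preserves them. They imply the remaining claims. □

## 3 The KKT Conditions on Random Instances

Let $\rho=\sqrt{\ln n/n}$, $\tilde w_{ij}=w_{ij}-1/n$ and $\tilde W=(\tilde w_{ij})$. Norms are Euclidean or spectral. W.h.p. we have:

- **(R1)** $w_{ij}\le C/n$ and $|L_v-\mu_v|\le C\rho$.
- **(R2)** $\|\tilde W\|\le C/\sqrt n$.
- **(R3)** $\sum_zw_{vz}w_{v'z}\ge(1-o(1))/n$ for all $v,v'$ on the same side, possibly equal.
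- **(R4)** $|\sum_z\tilde w_{vz}(L_z-\mu_z)|\le C\rho^2$ for all $v$.

Properties (R1) and (R3) follow from Hoeffding's inequality. Property (R2) follows from the bound $O(\sqrt m+\sqrt n)$ for matrices with independent, centered, uniformly bounded entries [14, Theorem 4.4.5]. For (R4), write $L_z-\mu_z=\tilde w_{vz}+Y_z$. The $Y_z$ are independent of the works of $v$, and w.h.p. they are $O(\rho)$. Apply Hoeffding's inequality conditionally on them, and note that $\sum_z\tilde w_{vz}^2=O(1/n)$.

Every vector $u$ on the nodes, with mean $\bar u$, satisfies
$$\sum_{ij}w_{ij}(u_i-u_j)^2\ge(1-o(1))\sum_v(u_v-\bar u)^2.\tag{4}$$
Indeed, translate $u$ so that $\sum_ju_j=0$. The left side becomes $\sum_vL_vu_v^2-2\sum_{ij}\tilde w_{ij}u_iu_j$, which is at least $(1-o(1))\|u\|^2$ by (R1) and (R2).

For $v\in S$ let $X_v=(\mu_v-L_v)/\sqrt{\operatorname{Var}L_v}$. These variables are i.i.d. We write $\xi^+=\max(\xi,0)$ and $\xi^-=\max(-\xi,0)$.

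**Proposition 2.** *The KKT point $y^*$ can be chosen with the following properties.*

*(i) We have $y^*_v=o(1)$ on $S$ and $y_v^*=1+o(1)$ on $S'$. Some $y_v^*$ is zero, all slacks are $o(1)$, and $\sum_{v\in S}\sigma_v=k$.*

*(ii) There are reals $t$ and $\xi_v$ such that, for $v\in S$,*
$$y^*_v=\xi_v^+,\qquad \sigma_v=(\theta+o(1))\,\xi_v^-,\qquad \xi_v=\lambda(t-X_v)+O(\rho^2),$$
*where $\lambda=(\alpha\kappa+o(1))/\sqrt n$.*

*Proof.* (i) Start with any KKT point $y^*$. Let $y^\circ$ be $0$ on processors and $1$ on jobs. By concavity, $G(y^\circ)\le\sum_v(L_v-1)(y_v^*-y_v^\circ)=o(n)$. As $x^*_{ij}\le3$, (3) and (4) give an $a\in[0,1]$ with
$$\sum_i(y_i^*-a)^2+\sum_j(y_j^*-1+a)^2=o(n).$$
Fix $\delta\in(0,1)$. Only $o(n)$ jobs have $|y_j^*-1+a|>\delta/2$, and they carry work $o(1)$ on each processor. If $y_i^*\ge a+\delta$, then $A_i(y^*)\le f(1+\delta/2)+o(1)<1$. If $y_i^*\le a-\delta$, then $A_i(y^*)\ge f(1-\delta/2)-o(1)>1$. Both contradict the KKT conditions. Thus $y_i^*=a+o(1)$, and symmetrically $y_j^*=1-a+o(1)$. In particular, all slacks are $o(1)$.

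If $k>0$, then (1) forces a node of $S$ to have positive slack, and hence a zero variable. If $k=0$, one side has only positive variables, so by (1) all slacks vanish. We then subtract $\min_iy_i^*$ from the processor variables and add it to the job variables, which gives another KKT point. In both cases $y^*$ is $o(1)$ on $S$ and $1+o(1)$ on $S'$. So $S'$ has no slack, and (1) gives $\sum_{v\in S}\sigma_v=k$.

(ii) For every node define the real number $\xi_v$ by $\sum_zw_{vz}f(\xi_v+y_z^*)=1$. By (i), $\xi_v+y_z^*=1+o(1)$ for all $z$. This gives the formulas for $y_v^*$ and $\sigma_v$.

Fix a side. Let $\bar y$ be the mean of $y^*$ on the opposite side, and put $b_z=y_z^*-\bar y$. In the equation for $\xi_v$, expand $f$ around the weighted mean $\bar x=\xi_v+\bar y+L_v^{-1}\sum_z\tilde w_{vz}b_z$ of its arguments. We get $1=L_vf(\bar x)+O(\|b\|^2/n)$, and therefore
$$\xi_v=L_v^\alpha-\bar y+e_v,\qquad e_v=-\frac1{L_v}\sum_z\tilde w_{vz}b_z+O\Big(\frac{\|b\|^2}n\Big).\tag{5}$$
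By (R2), $\|e\|\le C(\|b\|+\|b\|^2)/\sqrt n$, which is $o(1)\|b\|$ because $\|b\|=o(\sqrt n)$. Let $b'$ be the centered vector of $y^*$ on the fixed side. The positive part is $1$-Lipschitz, so (5) and (R1) give $\|b'\|\le C\sqrt{\ln n}+o(1)\|b\|$. The same holds with the sides exchanged. Hence, on both sides, $\|b\|=O(\sqrt{\ln n})$ and $\|e\|=O(\sqrt n\rho^2)$.

Now let $v\in S$. On $S'$ we have $y_z^*=\xi_z$, so (5) gives
$$b_z=a_0+\alpha\mu_z^{\alpha-1}(L_z-\mu_z)+e'_z,\qquad a_0=O(\rho),\quad\|e'\|=O(\sqrt n\rho^2).$$
Each of the three terms contributes $O(\rho^2)$ to $\sum_z\tilde w_{vz}b_z$, by (R1), (R4) and Cauchy-Schwarz respectively. So $e_v=O(\rho^2)$, and linearizing $L_v^\alpha$ in (5) finishes the proof. □

We keep this $y^*$ from now on. The speed of convergence will depend on the number of its zero variables. Put $h_0=1/(\sqrt n\ln n)$ and $k_c=\kappa\sqrt{2n\ln n}$. For $k=o(\sqrt n)$, put
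$$N=1\ \text{ if }k=0,\qquad N=\frac k\kappa\sqrt{n\ln(n/k^2)}\ \text{ if }k\ge1.$$
Note that $N=o(n)$.

**Proposition 3.** *Fix $\delta>0$. The following hold for the nodes of $S$.*

*(i) If $k=0$, exactly one node has $\xi_v\le h_0$.*

*(ii) If $1\le k=o(\sqrt n)$, the numbers of nodes with $\xi_v\le-h_0$ and with $\xi_v\le h_0$ are both $(1+o(1))N$.*

*(iii) If $k=\Omega(\sqrt n)$, then $\Omega(n)$ nodes have $\xi_v\le-h_0$.*

*(iv) If $k\le(1-\delta)k_c$, some $y_v^*$ is positive. If $k\ge(1+\delta)k_c$, then $\sigma_v\ge ck/n$ for every $v\in S$.*

*Proof.* Let $Q$ be the standard Gaussian upper tail. Cramér's theorem for sums of i.i.d. bounded variables [11, Chapter VIII] gives $\Pr[\pm X_v>s]=(1+o(1))Q(s)$, uniformly for $0\le s\le\ln n$. For larger $s$ we use Hoeffding's bound $e^{-cs^2}$. By Proposition 2,
$$\sum_{v\in S}\big(X_v-t+O(\ln n/\sqrt n)\big)^+=\frac1\lambda\sum_{v\in S}\xi_v^-=(1+o(1))\frac{k\sqrt n}\kappa.\tag{6}$$

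(i) Define $s_n\sim\sqrt{2\ln n}$ by $nQ(s_n)=1$. For each fixed $r$ we have $n\Pr[X_v>s_n+r/s_n]\to e^{-r}$. So the points $s_n(X_v-s_n)$ converge to a Poisson process of intensity $e^{-r}dr$ (see [10]), whose two largest points are almost surely distinct. Hence w.h.p. the two largest $X_v$ differ by at least $(\ln n)^{-3/4}$. The smallest $\xi_v$ is zero, so the second smallest exceeds $h_0$.

(ii) Let $\Psi(s)=\int_s^\infty Q$, so that $\Psi(s)\sim Q(s)/s$ as $s\to\infty$. Define $t_0$ by $\Psi(t_0)=k/(\kappa\sqrt n)$. Then $t_0\sim\sqrt{\ln(n/k^2)}\to\infty$ and $nQ(t_0)\sim N\to\infty$. Fix $r$ and let $s=t_0+r/t_0$. Integrating the tail estimates gives $\mathbb E(X_v-s)^+\sim\Psi(s)$ and $\mathbb E[((X_v-s)^+)^2]=O(Q(s)/s^2)$. By Chebyshev's inequality, w.h.p.
$$\#\{v:X_v>s\}\sim e^{-r}N,\qquad\sum_v(X_v-s)^+\sim e^{-r}k\sqrt n/\kappa .$$
Comparing with (6), for small $r$ of both signs, gives $t=t_0+o(1/t_0)$. Since also $h_0/\lambda=o(1/t_0)$, the claim follows.

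(iii) W.h.p. $\sum_vX_v^2\le2n$. As $(x-s)^+\le x^2/(4s)$ for $s>0$, (6) gives $t\le C$. By the central limit theorem and independence, $\Omega(n)$ nodes have $X_v\ge C+1$.

(iv) W.h.p. $\min_vX_v\sim-\sqrt{2\ln n}$ and $\sum_vX_v=o(n)$. If some $\xi_v>0$, then $t\ge\min_vX_v-o(1)$, and (6) gives $k\le(1+o(1))k_c$. If all $\xi_v\le0$, then $t\le\min_vX_v+o(1)$, and (6) reads $-t=(1+o(1))k/(\kappa\sqrt n)+o(1)$. This gives $k\ge(1-o(1))k_c$ and proves the first claim. If $k\ge(1+\delta)k_c$, we are in the second case, so $X_v-t\ge ck/\sqrt n$ for all $v$. □

## 4 The Lower Bound

The idea is that a full move of small length $\Delta$ uses up about $\theta\Delta^2/2$ of the duality gap $G$. If the gap is small and the optimum is far away, the moves must therefore be short and numerous. A run may have a large gap, so we compare it with a process that is ahead of it and has a small one.

Call a full move *forward* if it decreases the lag of its node.

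**Proposition 4.** *Suppose that $\tau$ successive forward moves, starting from a point with all $x_{ij}>0$, have total length $P$ and increase $D$ by at most $g$, where $g=o(P)$. Then $\tau\ge(\theta-o(1))P^2/(2g)$.*

*Proof.* Let $M=\max_vL_v^\alpha=1+o(1)$, and let $A(r)$ be the load of the moved node $v$ when $y_v=r$. Then $(A(r)/L_v)^{-\alpha}$ is a weighted power mean of order $-\theta$ of the numbers $r+y_z$. Such means are superadditive by Minkowski's inequality, so
$$A(r+s)^{-\alpha}\ge A(r)^{-\alpha}+s/M\qquad(s\ge0).$$
A job move ends at a value $r$ with $A(r)\le1$, and thus $A(r+s)\le(1+s/M)^{-\theta}$. A processor move ends with $A(r)=1$, and thus $A(r-s)\ge(1-s/M)^{-\theta}\ge1+\theta s/M$. In both cases, a move of length $\Delta$ increases $D$ by at least
$$\psi(\Delta)=\int_0^\Delta\big(1-(1+s/M)^{-\theta}\big)\,ds .$$
The function $\psi$ is convex, so $\tau\psi(P/\tau)\le g$. Since $\psi(x)/x$ is positive and increasing, $g=o(P)$ forces $P/\tau=o(1)$. Therefore $\psi(P/\tau)=(\theta/2+o(1))(P/\tau)^2$, and the claim follows. □

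Consider a moment of a run, with lags $u$, and a point $y'$ with lags $0\le u'\le u$. The *shadow* started at $y'$ evolves as follows. Whenever the run modifies $v$, the shadow makes the full move at $v$ if that move is forward, and otherwise does nothing. Let $G_0$ be its initial gap and $\bar u'$ its current mean lag.

**Proposition 5.** *Suppose that the initial lags of the shadow are at most $1-\delta$, for a constant $\delta>0$. Then $0\le u'\le u$ at all times. Moreover, each node $v$ with $\sigma_v=0$ either retains its initial shadow lag or satisfies*
$$u'_v\ge\bar u'-C\sqrt{G_0/n}.$$

*Proof.* The first claim follows by induction from the monotonicity in Proposition 1. The shadow always has $x'_{ij}\in[\delta/2,2]$, so the coefficients in (2) and (3) are $\Theta(w_{ij})$. Its gap never increases. By (3) and (4), $\sum_v(u'_v-\bar u')^2\le CG_0$ at all times.

Consider the moment just after the last forward move at $v$. The load of $v$ is $1$ if $v$ is a processor, and at most $1$ if it is a job. In either case, (2) and $\sigma_v=0$ show that $u'_v$ is at least a weighted average of the opposite lags, with weights at most $C/n$. By Cauchy-Schwarz, this average is within $C\sqrt{G_0/n}$ of the mean lag. The mean lag can only decrease afterwards. □

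Let $Z=\{v\in S:\xi_v\le h_0\}$. Nodes outside $Z$ have no slack. A point is *$h$-far* if $u_v\ge h$ for all $v\notin Z$. Every run has $x_{ij}\le3$, and hence $c_{ij}\ge cw_{ij}$ in (2).

When $n>m$, the processor variables must travel from $0$ to about $1$, and the job variables from about $1$ to about $0$.

**Proposition 6.** *Let $n>m$. During the first $(2-o(1))n^2/(\alpha k)$ modifications of any run, the current point is $h_0$-far and is not $\varepsilon$-accurate for any $\varepsilon<k/(n+m)$.*

*Proof.* Fix $\delta\in(0,1/2)$. The initial lags are $1+o(1)$, so we can start a shadow with all lags equal to $1-\delta$. By (3), $G_0=(1-\delta)k$. To bring its mean lag below $\delta$, the shadow must move a total length of at least $(1-2\delta)(n+m)$. By Proposition 4 with $g=k$, this takes at least $(2(1-2\delta)^2-o(1))n^2/(\alpha k)$ modifications.

Until then, by Proposition 5, all nodes without slack have lag at least $\delta/2$ in the run. So the point is $h_0$-far. A job with $y_j=0$ would have lag zero, and by (2) its load would be at least $1-\sigma_j+c\delta>1$, contrary to Proposition 1. So all job variables are positive. By (1), $\varepsilon$-accuracy would then imply $n(1-\varepsilon)\le m(1+\varepsilon)$, that is, $\varepsilon\ge k/(n+m)$. Finally, let $\delta\to0$. □

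The next two propositions treat the final approach to the optimum.

**Proposition 7.** *Let $k=o(\sqrt n)$ and $0<h\le h_0$, and fix $\eta\in(0,1)$. A run that is $h$-far is still $(1-\eta-o(1))h$-far after $(2\eta-o(1))n^2/N$ further modifications.*

*Proof.* Start a shadow with lag $0$ on $Z$ and lag $h$ elsewhere. All its $x'_{ij}$ are $1+o(1)$, and its lags on $Z$ remain zero. By Proposition 3, $|Z|=(1+o(1))N$. So (3) gives $G_0=(\theta/2+o(1))Nh^2$. In particular, $\sqrt{G_0/n}=o(h)$.

Stop the shadow when its mean lag first falls below $(1-\eta)h$. One move changes the mean by at most $h/n$. By Proposition 5, up to and including that moment, the shadow and the run are both $(1-\eta-o(1))h$-far. If the shadow never stops, we are done.

When it stops, the operations of the nodes in $Z$ still contribute at least $(\theta/2-o(1))N(1-\eta)^2h^2$ to (3). Hence its dual value has increased by at most
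$$\tfrac\theta2Nh^2\big(2\eta-\eta^2+o(1)\big)\le\theta\eta Nh^2.$$
Its moves have total length at least $(2\eta-o(1))nh$. By Proposition 4, their number is at least
$$(\theta-o(1))\frac{(2\eta nh)^2}{2\theta\eta Nh^2}=(2\eta-o(1))\frac{n^2}N.\qquad\square$$

**Proposition 8.** *Let $k=o(\sqrt n)$ and $h\le h_0$. If a point of a run is $h$-far and $\varepsilon$-accurate, then $\varepsilon\ge cNh/n$.*

*Proof.* Put $B_v=A_v(y)-A_v(y^*)$. By (1), $\sum_iB_i=\sum_jB_j$.

Let $n\le m$. The $(1+o(1))N$ processors with $y_i^*=0$ have lag zero, so by (2) they have $B_i\le-ch$. The other processors have $B_i\le\varepsilon$, and all jobs have $B_j\ge-\varepsilon$.

Let $n>m$. All processors have $B_i\le\varepsilon$. A job with $y_j=0$ has $B_j\ge ch$ by (2), and a job with $y_j>0$ has $B_j\ge\sigma_j-\varepsilon$. So all jobs have $B_j\ge-\varepsilon$, and the $(1+o(1))N$ jobs with $\xi_j\le-h_0$ have $B_j\ge ch-\varepsilon$.

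In both cases, $(n+m)\varepsilon\ge cNh$. □

Define
$$T_0=\begin{cases}2n^2/(\alpha k)&\text{if }n>m,\\0&\text{if }n\le m,\end{cases}\qquad T(\varepsilon)=T_0+\frac{2n^2}N\ln\frac N{\varepsilon n^{3/2}} .$$

**Theorem 1.** *In the random model of Section 2, w.h.p. the following hold for all runs simultaneously.*

*(i) If $k=o(\sqrt n)$, then for every $0<\varepsilon\le n^{-2}$, reaching an $\varepsilon$-accurate point takes at least $(1-o(1))T(\varepsilon)$ modifications.*

*(ii) If $n>m$ and $k=o(n)$, then for every $0\le\varepsilon<k/(n+m)$ it takes at least $(1-o(1))T_0$ modifications.*

*Proof.* Part (ii) is contained in Proposition 6. For (i), we first claim that the run is $h_0/2$-far after $(1-o(1))T_0$ modifications. For $n>m$ this is again Proposition 6. For $n\le m$, consider the initial point. The processors outside $Z$ have lag $y_i^*>h_0$. Each job has load $1$, so by (2) its lag is an average of processor lags, in which $Z$ has weight $o(1)$. The claim follows.

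Let $h_1=C\varepsilon n/N$, with $C$ so large that, by Proposition 8, no $h_1$-far point of a run is $\varepsilon$-accurate. Since $\varepsilon\le n^{-2}$,
$$\ln\frac{h_0}{2h_1}=(1+o(1))\ln\frac N{\varepsilon n^{3/2}}\to\infty .$$
Fix $\eta$ and apply Proposition 7 repeatedly. The run remains $h_1$-far for at least
$$(1-o(1))\,\frac{\eta}{-\ln(1-\eta)}\cdot\frac{2n^2}N\ln\frac{h_0}{2h_1}$$
further modifications. Let $\eta\to0$. □

## 5 The Primal-Dual Algorithm

### 5.1 Matching Upper Bounds and Termination

Let $\omega=\max_{v\in S}(y_v^*+\alpha\sigma_v)=o(1)$. If $k\le2k_c$, then $\omega=O(\rho)$. Indeed, the $\xi_v$ on $S$ lie within $O(\rho)$ of each other, one of them is non-positive, and the average slack is $O(k/n)$.

**Proposition 9.** *There is $\nu=o(1)$, with $(1-\nu)L_v\le1$ for all $v$, such that the following holds in any run. Suppose that the nodes opposite to $v$ have lags $u_z\le h-r_z$, where $0\le r_z\le\min(h,\omega)$. After a full move at $v$ we have $u_v\le(h-q_v)^+$, where*
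$$q_i=(1-\nu)\sum_jw_{ij}r_j,\qquad q_j=(1-\nu)\Big(\sum_iw_{ij}r_i+\alpha\sigma_j\Big).$$

*Proof.* All arguments of $f$ below are $1+o(1)$, and there $f'=-\theta+o(1)$. We let $\nu$ tend to zero slowly enough to absorb these errors.

A processor with $y_i^*=0$ has lag zero. For another processor, consider the value $y_i^*-h+q_i$. If it is non-positive, the claim is trivial. Otherwise the load at this value is at least
$$\sum_jw_{ij}f(x^*_{ij}+q_i-r_j)\ge1+(\theta-o(1))\sum_jw_{ij}r_j-(\theta+o(1))q_i\ge1,$$
so $R_i(y)$ is at least this value. For a job, the load at the value $y_j^*+(h-q_j)^+$ is at most
$$\sum_iw_{ij}f(x^*_{ij}-q_j+r_i)\le1-\sigma_j+(\theta+o(1))q_j-(\theta-o(1))\sum_iw_{ij}r_i\le1,$$
so $R_j(y)$ is at most this value. □

For $v\in S$ we define $r_v(h)$ as follows. If $n>m$, then $r_v(h)=\min(h,(1-\nu)\alpha\sigma_v)$. If $n\le m$, we consider only $h\le\omega$, and we put $r_v(h)=h$ when $y_v^*=0$ and $r_v(h)=0$ otherwise. A point is *$h$-bounded* if $u_v\le h-r_v(h)$ for all $v\in S$. A *sweep* makes full moves at all nodes of one side.

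**Proposition 10.** *From an $h$-bounded point of a run, a sweep over $S'$ makes all lags at most $h$. A subsequent sweep over $S$ gives an $h'$-bounded point, where*
$$h'=h-\frac{1-o(1)}{|S|}\sum_{v\in S}r_v(h).\tag{7}$$

*Proof.* By Proposition 9, the first sweep gives $u_z\le h-r_z$, with $r_z=(1-\nu)\sum_{v}w_{vz}r_v(h)\le\min(h,\omega)$. By (R3), every $v'\in S$ has $\sum_zw_{v'z}r_z\ge(1-o(1))\sum_vr_v(h)/|S|$. Apply Proposition 9 again, recalling that processors with $y_i^*=0$ always have lag zero. □

If $n\le m$, the initial point is $\omega$-bounded, and a sweep over $S'$ leaves it unchanged. If $n>m$, it is $(1+o(1))$-bounded, and Algorithm 1 begins with $S'$. Thus (7) applies once per iteration.

When $n>m$ and $h>\omega$, (7) decreases $h$ by $(\alpha-o(1))k/n$. Each iteration makes at most $n+m$ modifications. So in all cases,
$$h\le\omega\quad\text{after at most }(1+o(1))T_0\text{ modifications.}\tag{8}$$

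**Theorem 2.** *Fix $\delta>0$. In the random model of Section 2, with $k=o(n)$, w.h.p. the following hold.*

*(i) If $k\le(1-\delta)k_c$, no run reaches a KKT point in finitely many modifications.*

*(ii) If $k\ge(1+\delta)k_c$, Algorithm 1 with $\varepsilon=0$ terminates. It makes no modification if $n<m$, and $(2+o(1))n^2/(\alpha k)$ modifications if $n>m$.*

*Proof.* (i) By Propositions 2 and 3(iv), some operation $ij$ has $w_{ij},y_i^*,y_j^*>0$. If $u_j>0$, then $R_i(y)<y_i^*$, and if $u_i>0$, then $R_j(y)>y_j^*$. Initially $u_i>0$ and $y_j=R_j(y)$. So both lags are positive initially, and they stay positive.

On the other hand, a KKT point of a run has $G=0$. By (3) and (4), all its lags are equal and $\sum_v\sigma_vy_v=0$. One of its lags is zero: that of a processor with zero optimal variable if $n\le m$, and that of a job with positive slack if $n>m$. This is a contradiction.

(ii) By Proposition 3(iv), $y^*$ vanishes on $S$, and hence equals $L_v^\alpha$ on $S'$. For $n<m$ this is the initial point. For $n>m$ we have $r_j(h)\ge\min(h,ck/n)$ for all jobs. After (8), another $O(1+\omega n/k)=o(n/k)$ iterations give $h\le ck/n$. Then all job lags vanish, and the next sweep reaches $y^*$. The matching lower bound is Theorem 1(ii). □

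The proof of Theorem 2 in [2] deduces termination from monotonicity and boundedness. Part (i) shows that, in exact arithmetic, only convergence can be concluded.

**Theorem 3.** *In the random model of Section 2, w.h.p. for every $0<\varepsilon\le n^{-2}$, the number of modifications of Algorithm 1 is at most*

*(i) $(1+o(1))T(\varepsilon)$, if $k=o(\sqrt n)$;*

*(ii) $(1+o(1))T_0+O(n\ln(1/\varepsilon))$, if $k=\Omega(\sqrt n)$ and $k=o(n)$.*

*Proof.* By Theorem 2 we may assume $k\le2k_c$, so $\omega=O(\rho)$. Let $N_1$ count the nodes of $S$ with $y_v^*=0$ if $n\le m$, and those with $\xi_v\le-h_0$ if $n>m$. By Proposition 3, $N_1=(1+o(1))N$ in case (i) and $N_1=\Omega(n)$ in case (ii).

We continue from (8). If $n>m$ and $h>h_0/2$, then (7) decreases $h$ by at least $cN_1h_0/n$. This stage lasts $O((n/N_1)\ln^{3/2}n)=o(n/k)$ iterations. After it, and from the start if $n\le m$, the $N_1$ nodes have $r_v(h)=h$. Each iteration then multiplies $h$ by at most $\exp(-(1-o(1))N_1/n)$. Put $h_2=c_0\varepsilon n/N_1$ for a small constant $c_0$. All lags are at most $h_2$ after
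$$(1+o(1))\frac n{N_1}\ln\frac{N_1}{\varepsilon n^{3/2}}\tag{9}$$
more iterations.

It remains to pass from lags to accuracy. At the end of an iteration the jobs satisfy their KKT conditions, so by Proposition 1 only the overloads $(A_i-1)^+$ matter. Let $V$ be their sum, and note that all $x_{ij}$ are now $1+o(1)$.

The next processor sweep removes processing time $V$ and increases $\sum_iy_i$ by at least $cV$. The job sweep restores processing time at most $V$, because each job that moves had load $1$ before the iteration and has load at most $1$ after it. Thus $V$ does not increase. The job sweep also decreases $\sum_jy_j$ by at most $CV$, so by (R1) each new overload is at most $CV/n$.

The sum $\sum_iy_i$ can increase by at most $mh_2$ in total. So $V\le CN_1h_2$ after $\lceil n/N_1\rceil$ iterations. One iteration later, every overload is at most $CN_1h_2/n$, which is at most $\varepsilon$ if $c_0$ is small enough. These last iterations are negligible compared with (9). Multiplying by $n+m$ gives both bounds. □

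**Corollary 1.** *Let $\varepsilon=n^{-a}$ with fixed $a\ge2$. For each shape in the table of Section 1, w.h.p. both Algorithm 1 and the shortest run reaching an $\varepsilon$-accurate point make $1+o(1)$ times the listed number of modifications.*

*Proof.* For the first two rows, evaluate $T(n^{-a})$. For the third, the lower bound is Theorem 1(ii). For the upper bound, by passing to subsequences we may assume that $k=o(\sqrt n)$, or $c\sqrt n\le k\le2k_c$, or $k\ge2k_c$. In the first two cases the logarithmic term of Theorem 3 is $o(n^2/k)$. The last case is Theorem 2(ii). □

### 5.2 A Translation Step

The restriction to one variable at a time is essential in Theorem 1. To show this, we add a translation step in the manner of [12]. Like a full move, it solves a monotone equation in one unknown.

**Algorithm 2**

1. Set $y_v=0$ on $S$ and $y_z=L_z^\alpha$ on $S'$.
2. While $y$ is not $\varepsilon$-accurate:
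   - add to all variables of $S'$ the largest real $s$ such that $\sum_{v\in S}\big(1-\sum_zw_{vz}f(y_z+s)\big)^+\le k$;
   - sweep over $S$, and then over $S'$.

**Theorem 4.** *In the random model of Section 2, with $k=o(n)$, w.h.p. for every $0<\varepsilon\le1/2$, Algorithm 2 stops after $O(\ln(1/\varepsilon))$ iterations, and hence after $O(n\ln(1/\varepsilon))$ changes of variables.*

*Proof.* We use a contraction argument of the kind classical for positive matrices [7]. Let $e_z=y_z-y_z^*$ on $S'$ at the start of an iteration, and let $b=\max e-\min e$. Initially all $e_z$ are $o(1)$.

The sum in the translation step is non-decreasing in the variables of $S'$, and it equals $k$ at $y^*$ with $s=0$. It exceeds $k$ when all translated variables are above their optimal values, because some node of $S$ has $y_v^*=0$. Hence $-\max e\le s\le-\min e$. After the translation, the errors on $S'$ therefore lie in an interval $I$ of length $b$ that contains $0$.

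By monotonicity, the sweep over $S$ produces errors $y_v-y_v^*$ in $-I$, and the sweep over $S'$ produces errors in $I$. So all $x_{ij}$ are $1+o(1)$, the nodes of $S'$ have load $1$, and the new point is $O(b)$-accurate.

By (2), each new $e_z$ is an average of the numbers $y_v^*-y_v\in I$, $v\in S$, with weights $(1+o(1))w_{vz}$. By (R1) and (R3), any two nodes $z,z'\in S'$ satisfy
$$\sum_v\min(w_{vz},w_{vz'})\ge\frac nC\sum_vw_{vz}w_{vz'}\ge c .$$
So any two of these averages differ by at most $(1-c)b$, and $b$ decreases geometrically. □

## 6 Conclusions

On random instances with $|n-m|=o(\sqrt n)$, and for accuracy $\varepsilon\le n^{-2}$, the algorithm of [2] is asymptotically optimal among all runs. Reducing the error by a factor $e$ costs about $2n^2/N$ modifications, where $N$ is asymptotically the number of zero multipliers at the limit. This number is $1$ for $n=m$ and of order $\sqrt{n\ln n}$ for $n=m\pm1$, which is why square instances stand out.

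Our results are asymptotic and assume exact arithmetic. They give the peak and the asymmetry observed in [2], but they do not explain the individual counts reported there. For $n=m=10$, for example, our leading term is a few thousand, against a reported 279611. We leave open the exact constant for $n<m$ with $k$ between $\sqrt n$ and $k_c$, and the best bound for single-variable methods that may overshoot.
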